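# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR THE PROXIMAL GRADIENT $\mathcal{VU}$-METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient $\mathcal{VU}$-method of Liu, Sagastizábal and Solodov minimizes the sum $f$ of a smooth convex function and a finite convex function. Their main theorem gives superlinear convergence to an accumulation point $\bar x$ of the iterates, provided that $0\in\operatorname{ri}\partial f(\bar x)$, that $f$ has a positive definite partial $\mathcal U$-Hessian at $\bar x$, that a Dennis–Moré condition holds, and that the algorithmic parameters are suitably bounded. We prove this theorem, under slightly weaker assumptions, using only the subgradient inequality and the sum rule. The proof needs neither a smoothness theory for the $\mathcal U$-Lagrangian nor a global convergence result. A separate argument shows that, when $0\in\operatorname{ri}\partial f(\bar x)$, the partial $\mathcal U$-Hessian associated with the zero subgradient is the same as the classical $\mathcal U$-Hessian.

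**Key words.** $\mathcal{VU}$-decomposition, $\mathcal U$-Hessian, proximal gradient method, Dennis–Moré condition, superlinear convergence

**MSC codes.** 49J52, 90C25, 90C53, 65K05

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x):=q(x)+h(x), \tag{1.1}$$

where $q,h:\mathbb R^n\to\mathbb R$ are convex and $q$ is differentiable, with a $\beta$-Lipschitz gradient.

Lemaréchal, Oustry and Sagastizábal [8] split $\mathbb R^n$ at a point $\bar x$ into a subspace $\mathcal V$, along which $f$ has a kink, and its orthogonal complement $\mathcal U$. They introduced the $\mathcal U$-Lagrangian and the $\mathcal U$-Hessian, and obtained a conceptual superlinear scheme that alternates a $\mathcal V$-step with a Newton step in $\mathcal U$. Mifflin and Sagastizábal [11, 12] showed how proximal points can supply the $\mathcal V$-step. For additive problems, Bareilles, Iutzeler and Malick [1] combined proximal gradient steps with Newton steps on an identified manifold.

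The proximal gradient $\mathcal{VU}$-method (PGVU) is due to Liu, Sagastizábal and Solodov [10]. Their main result, [10, Theorem 4.6], establishes its superlinear convergence under the assumptions listed in the abstract. Their proof is the only one we know of. It first develops continuity and differentiability properties of a two-variable $\mathcal U$-Lagrangian, by means of parametric minimization and horizon subdifferentials. It also uses a global convergence theorem based on epi-convergence, and expansion and growth results from [8, 7].

We replace all of this by three observations.

1. From any point $x$, the proximal gradient step produces $p$ and $g\in\partial f(p)$ with $\|p-\bar x\|+\|g\|=O(\|x-\bar x\|)$.
2. When $0\in\operatorname{ri}\partial f(\bar x)$, monotonicity of $\partial f$ bounds the $\mathcal V$-component of $p-\bar x$ by a multiple of $\|g\|\,\|p-\bar x\|$. This one inequality takes the place of the smoothness theory. The $\mathcal U$-component is controlled by the definition of the partial $\mathcal U$-Hessian.
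3. The resulting error estimate does not presuppose convergence. One late iterate close to $\bar x$ therefore traps all the following ones, and convergence and its rate are obtained together.

The third observation also closes a gap: the global convergence statement [10, Theorem 3.3], on which the original proof relies, fails as stated (Example 4.3). All references to [10] are to its preprint version.

Several ingredients have precedents. The separate treatment of the $\mathcal V$- and $\mathcal U$-errors comes from [8, 10], and the condition on the matrices goes back to Dennis and Moré [3]. Our monotonicity inequality is a subgradient form of the linear growth along $\mathcal V$ used in [8] and [10, (2.3)], and is akin to the aiming inequalities of Davis, Drusvyatskiy and Jiang [2]. The pattern of an approximation step onto the graph of $\partial f$, a Newton estimate on that graph, and a trapping argument is that of the semismooth\* Newton methods of Gfrerer and Outrata [5] and Gfrerer [4, §2.4]. Those works assume semismoothness\* and regularity properties that are not assumed here. Finally, under $C^2$ partial smoothness and further hypotheses, Liu [9] computes the derivative of $(\partial f)^{-1}$ at $0$ from the $\mathcal U$-Hessian. Lemma 4.1 below is a convex, pointwise counterpart that needs no manifold.

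Section 2 recalls the definitions, and Section 3 states the algorithm and estimates its $\mathcal V$-step. Section 4 proves the theorem; the entire argument consists of Lemma 3.1, Lemma 4.1 and the proof of Theorem 4.2. Section 5, which that argument does not use, compares the two notions of $\mathcal U$-Hessian. Section 6 concludes.

**Notation.** The norm is Euclidean, $\partial$ is the subdifferential of convex analysis, and $\operatorname{ri}$ is the relative interior. For sequences, $a^k=o(b^k)$ means that, for each $\varepsilon>0$, the inequality $\|a^k\|\le\varepsilon\|b^k\|$ holds for all large $k$. We use the sum rule $\partial f=\nabla q+\partial h$. We also use monotonicity: $\langle g-g',x-x'\rangle\ge0$ for subgradients $g$ at $x$ and $g'$ at $x'$ of a convex function. It follows by adding two subgradient inequalities.

## 2. The $\mathcal{VU}$-objects

Throughout, $\bar x$ is a point with $0\in\operatorname{ri}\partial f(\bar x)$. In particular, $\bar x$ minimizes $f$. The two subspaces are then

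$$\mathcal V:=\operatorname{span}\partial f(\bar x),\qquad \mathcal U:=\mathcal V^\perp ,$$

and $x_v$, $x_u$ denote the orthogonal projections of $x\in\mathbb R^n$ onto them. The relative interior condition says that, for some $\eta>0$,

$$\{s\in\mathcal V:\ \|s\|\le\eta\}\subset\partial f(\bar x). \tag{2.1}$$

The two-variable $\mathcal U$-Lagrangian of [10] is

$$L(u,z):=\inf_{w\in\mathcal V}\big\{f(\bar x+u+w)-\langle z,w\rangle\big\},\qquad u\in\mathcal U,\quad z\in\partial f(\bar x).$$

It is finite, because $f(\bar x)\le L(u,z)\le f(\bar x+u)$; the lower bound is the subgradient inequality for $z$, with $\langle z,u\rangle=0$. As a partial infimum of a convex function, $L(\cdot,z)$ is convex on $\mathcal U$. Its subdifferential at $u$ is written $\partial_uL(u,z)\subset\mathcal U$.

**Definition 2.1** (Partial $\mathcal U$-Hessian [10, Definition 4.1]). *A linear operator $H:\mathcal U\to\mathcal U$ is a* partial $\mathcal U$-Hessian *of $f$ at $\bar x$, associated with the zero subgradient, if for every $\varepsilon>0$ there is $\delta>0$ such that*

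$$\|s-Hu\|\le\varepsilon\,(\|u\|+\|z\|) \tag{2.2}$$

*whenever $u\in\mathcal U$, $z\in\partial f(\bar x)$, $\|u\|+\|z\|\le\delta$ and $s\in\partial_uL(u,z)$.*

When $H$ is positive definite, we define $W:\mathbb R^n\to\mathbb R^n$ by

$$Wg:=H^{-1}g_u .$$

In [10] these objects are written in coordinates, with an orthonormal basis matrix $U$ for $\mathcal U$ and a basis matrix $V$ for $\mathcal V$. The function $L_U(a,b)$ there is our $L(Ua,Vb)$. The matrix $\overline H$ there represents $H$ in the basis $U$, so that $W=U\overline H^{-1}U^\top$. Since the bases are fixed, this change of notation does not affect the definition.

## 3. The algorithm and its $\mathcal V$-step

Given $x^k$, a prox-parameter $\mu_k>0$ and an $n\times n$ matrix $W_k$, an iteration of PGVU computes

$$
\begin{aligned}
p^k&=\operatorname*{arg\,min}_{y\in\mathbb R^n}\Big\{\langle\nabla q(x^k),y\rangle+h(y)+\tfrac{\mu_k}{2}\|y-x^k\|^2\Big\},\\
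g^k&=\mu_k(x^k-p^k)+\nabla q(p^k)-\nabla q(x^k),\\
x^{k+1}&=p^k-W_kg^k .
\end{aligned}\tag{3.1}
$$

The first line is the $\mathcal V$-step and the last is the $\mathcal U$-step. In [10, Algorithm 3.1], $\mu_k$ is found by backtracking and $W_k$ has the form $U_kQ_kU_k^\top$. Neither fact matters below. We consider any infinite sequence satisfying (3.1) for which there is a constant $M$ with

$$\mu_k\le M\quad\text{and}\quad \beta/\mu_k\le M\qquad\text{for all }k. \tag{3.2}$$

**Lemma 3.1** (Size of the $\mathcal V$-step). *Under (3.2), there is $C>0$ such that, for all $k$,*

$$g^k\in\partial f(p^k)\qquad\text{and}\qquad \|p^k-\bar x\|+\|g^k\|\le C\,\|x^k-\bar x\| .$$

*Proof.* We omit the index $k$. The optimality condition for $p$ is $\mu(x-p)-\nabla q(x)\in\partial h(p)$. Adding $\nabla q(p)$ gives $g\in\partial f(p)$.

Since $-\nabla q(\bar x)\in\partial h(\bar x)$, monotonicity of $\partial h$ gives $\langle\mu(x-p)-\nabla q(x)+\nabla q(\bar x),\,p-\bar x\rangle\ge0$. Therefore

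$$\mu\|p-\bar x\|^2\le\big\langle\mu(x-\bar x)-\nabla q(x)+\nabla q(\bar x),\,p-\bar x\big\rangle\le(\mu+\beta)\,\|x-\bar x\|\,\|p-\bar x\| .$$

Hence $\|p-\bar x\|\le(1+M)\|x-\bar x\|$, and then

$$\|g\|\le(\mu+\beta)\|x-p\|\le(M+\beta)(2+M)\|x-\bar x\|.\qquad∎$$

## 4. The $\mathcal U$-step and superlinear convergence

### 4.1. A Newton estimate on the graph of $\partial f$

The next lemma does not involve the algorithm. It says that, from any point near $\bar x$ with a small subgradient $g$, the step $-Wg$ reaches $\bar x$ up to a higher-order error.

**Lemma 4.1** (Newton estimate). *Let $0\in\operatorname{ri}\partial f(\bar x)$, and let $H$ be a positive definite partial $\mathcal U$-Hessian of $f$ at $\bar x$. For every $\varepsilon>0$ there is $\delta>0$ such that*

$$g\in\partial f(\bar x+d),\quad \|d\|+\|g\|\le\delta\quad\Longrightarrow\quad\|d-Wg\|\le\varepsilon\,(\|d\|+\|g\|).$$

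*Proof.* Let $g\in\partial f(\bar x+d)$, and suppose that $r:=\|d\|+\|g\|\le\eta$.

Put $s:=\eta\,d_v/\|d_v\|$, or $s:=0$ if $d_v=0$. By (2.1), $s\in\partial f(\bar x)$. Monotonicity of $\partial f$ gives

$$\eta\|d_v\|=\langle s,d\rangle\le\langle g,d\rangle\le r^2. \tag{4.1}$$

Again by (2.1), $g_v\in\partial f(\bar x)$. For all $u\in\mathcal U$ and $w\in\mathcal V$, the subgradient inequality at $\bar x+d$ gives

$$
\begin{aligned}
f(\bar x+u+w)-\langle g_v,w\rangle&\ge f(\bar x+d)-\langle g_v,d_v\rangle+\langle g_u,u-d_u\rangle\\
&\ge L(d_u,g_v)+\langle g_u,u-d_u\rangle .
\end{aligned}
$$

Taking the infimum over $w$ shows that $g_u\in\partial_uL(d_u,g_v)$. Since $\|d_u\|+\|g_v\|\le r$, Definition 2.1 yields $\|g_u-Hd_u\|=o(r)$ as $r\to0$, uniformly over the pairs $(d,g)$. Together with (4.1), this gives

$$\|d-Wg\|=\|d_v+H^{-1}(Hd_u-g_u)\|\le r^2/\eta+o(r)=o(r).\qquad∎$$

### 4.2. The main theorem

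**Theorem 4.2** (Superlinear convergence of PGVU). *Let $f$ be as in (1.1), let $0\in\operatorname{ri}\partial f(\bar x)$, and let $H$ be a positive definite partial $\mathcal U$-Hessian of $f$ at $\bar x$. Then $\bar x$ is the only minimizer of $f$.*

*Suppose further that (3.1) and (3.2) hold, that $\bar x$ is an accumulation point of $\{x^k\}$, and that*

$$(W_k-W)g^k=o(g^k). \tag{4.2}$$

*Then $x^k\to\bar x$, $p^k\to\bar x$, $g^k\to0$, and*

$$x^{k+1}-\bar x=o(x^k-\bar x).$$

*Proof.* If $\bar x+d$ is a minimizer, then $0\in\partial f(\bar x+td)$ for all $t\in(0,1]$, by convexity. Lemma 4.1 with $g=0$ and $\varepsilon=\frac12$ gives $t\|d\|\le\frac12t\|d\|$ for small $t>0$. Thus $d=0$.

Now fix $\rho\in(0,1)$. Take $C$ from Lemma 3.1, put $\varepsilon:=\rho/(2C)$, and take the corresponding $\delta$ from Lemma 4.1. By (4.2), there is $K$ such that $\|(W_k-W)g^k\|\le\varepsilon\|g^k\|$ for all $k\ge K$. Consider an index with

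$$k\ge K\qquad\text{and}\qquad\|x^k-\bar x\|\le\delta/C. \tag{4.3}$$

By Lemma 3.1, Lemma 4.1 applies to $d=p^k-\bar x$ and $g=g^k$. Hence

$$
\begin{aligned}
\|x^{k+1}-\bar x\|&\le\|p^k-\bar x-Wg^k\|+\|(W-W_k)g^k\|\\
&\le2\varepsilon\big(\|p^k-\bar x\|+\|g^k\|\big)\le\rho\,\|x^k-\bar x\| .
\end{aligned}\tag{4.4}
$$

In particular, $k+1$ satisfies (4.3) as well. Some index does satisfy (4.3), because $\bar x$ is an accumulation point. By induction, (4.4) holds for all large $k$.

This proves $x^k\to\bar x$ and, since $\rho\in(0,1)$ was arbitrary, the superlinear rate. Lemma 3.1 then gives $p^k\to\bar x$ and $g^k\to0$. ∎

Theorem 4.2 contains [10, Theorem 4.6]. The conclusions of that theorem are all included, and its hypotheses imply ours:

- It assumes $\beta\le\mu_k\le\mu_{\max}$ for large $k$, which implies (3.2). Its additional requirement $\mu_k>\beta$ for the rate is not needed.
- Its Dennis–Moré condition [10, (4.8)] reads $(W_k-W)g^k=o(g^k_u)$ in our notation. This implies (4.2), since $\|g^k_u\|\le\|g^k\|$.
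- Its assumptions that $q$ is $C^2$ and that the matrices $U_k$ and $Q_k$ are bounded are not needed.

### 4.3. The role of the accumulation point

In [10], convergence of the whole sequence is deduced from Theorem 3.3 of that paper. This asserts that every accumulation point is a minimizer when the matrices are bounded and $\beta\le\mu_k\le\mu_{\max}$ for large $k$. The following example shows why we avoid that route.

**Example 4.3** (A cycle). Let $n=1$, $h=0$ and $q(x)=\frac32x^2+2\cos x$. Then $q'(x)=3x-2\sin x$ and $1\le q''\le5=:\beta$. The minimizer is $\bar x=0$, where $\mathcal U=\mathbb R$ and $H=q''(0)=1$.

Take $\mu_k=6$, which passes the backtracking test of [10] because it exceeds $\beta$. Take $U_k=Q_k=1$, so that $W_k=W$. From $x^0=2\pi$ we get

$$p^0=2\pi-\tfrac{6\pi}{6}=\pi,\qquad g^0=q'(\pi)=3\pi,\qquad x^1=\pi-3\pi=-2\pi .$$

Since $q$ is even, $x^k=(-1)^k2\pi$ for all $k$, and neither accumulation point is a minimizer.

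Thus [10, Theorem 3.3] fails as stated. Its proof passes to the limit in $x^{k+1}$ along a subsequence on which only $x^k$ is known to converge. The statement of [10, Theorem 4.6] is unaffected, since it assumes that the point $\bar x$ with $0\in\operatorname{ri}\partial f(\bar x)$ is an accumulation point. The example satisfies every other hypothesis of Theorem 4.2, so this assumption cannot be dropped.

## 5. Partial and single-variable $\mathcal U$-Hessians

The $\mathcal U$-Lagrangian of [8], for the zero subgradient, is

$$\ell(u):=L(u,0)=\inf_{w\in\mathcal V}f(\bar x+u+w).$$

By [10, Lemma 4.2], a partial $\mathcal U$-Hessian is a $\mathcal U$-Hessian in the sense of [8]. We show that the converse holds too. The equivalence of (ii) and (iii) below is classical for convex functions [13], and we adapt the usual argument. The additional ingredient is the comparison (5.1).

**Proposition 5.1** (Equivalence of the Hessians). *Let $0\in\operatorname{ri}\partial f(\bar x)$, and let $H$ be a symmetric operator on $\mathcal U$. The following are equivalent.*

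(i) *$H$ is a partial $\mathcal U$-Hessian in the sense of Definition 2.1.*

(ii) *$H$ is a $\mathcal U$-Hessian, that is, $\sup_{s\in\partial\ell(u)}\|s-Hu\|=o(\|u\|)$ as $u\to0$.*

(iii) *$\ell(u)=f(\bar x)+\frac12\langle Hu,u\rangle+o(\|u\|^2)$ as $u\to0$.*

*Proof.* We may assume $f(\bar x)=0$, so that $\ell(0)=0$. Setting $z=0$ in (2.2) shows that (i) implies (ii).

The function $\ell$ is finite and convex. Hence $\ell(u)=\int_0^1\langle s(t),u\rangle\,dt$ for any selection $s(t)\in\partial\ell(tu)$, by the integral mean-value formula [6, §VI.2.3]. Inserting (ii) gives (iii).

Now assume (iii). By (2.1) and the subgradient inequality at $\bar x$, we have $f(\bar x+u+w)\ge\eta\|w\|$ for all $u\in\mathcal U$ and $w\in\mathcal V$. Let $z\in\mathcal V$ with $\theta:=\|z\|/\eta\le1$. Then $|\langle z,w\rangle|\le\theta f(\bar x+u+w)$, and taking infima over $w$ gives

$$(1-\theta)\,\ell(u)\le L(u,z)\le(1+\theta)\,\ell(u). \tag{5.1}$$

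Put $R(u,z):=L(u,z)-\frac12\langle Hu,u\rangle$ and fix $\varepsilon\in(0,1]$. By (iii) and (5.1), there is $\delta\in(0,\eta]$ such that

$$|R(u,z)|\le\varepsilon^2\|u\|^2\qquad\text{whenever }\|u\|\le2\delta\text{ and }\|z\|\le\delta .$$

Let $\|u\|+\|z\|\le\delta$ and $s\in\partial_uL(u,z)$. Take $t>0$ with $\|u\|\le t\le\delta$, and $y\in\mathcal U$ with $\|y\|\le\varepsilon t$. Then $\|u+y\|\le2t$, and the subgradient inequality gives

$$\langle s-Hu,y\rangle\le\tfrac12\langle Hy,y\rangle+R(u+y,z)-R(u,z)\le\big(\tfrac12\|H\|+5\big)\varepsilon^2t^2 .$$

Maximizing over $y$ yields $\|s-Hu\|\le(\frac12\|H\|+5)\,\varepsilon t$. Choose $t=\|u\|$ if $u\ne0$, and let $t\to0$ otherwise. Since $\varepsilon$ was arbitrary, (i) follows. ∎

Consequently, the Hessian hypothesis of Theorem 4.2 can be verified through the single-variable expansion (iii), with $H$ symmetric and positive definite.

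## 6. Concluding remarks

Under the hypotheses of Theorem 4.2, the superlinear rate of PGVU follows from two uses of monotonicity and one further use of the subgradient inequality. The $\mathcal V$-step enters only through the conclusion of Lemma 3.1. The same proof therefore covers any other procedure that returns $g^k\in\partial f(p^k)$ with $\|p^k-\bar x\|+\|g^k\|\le C\|x^k-\bar x\|$.

Like the theorem of [10], the result assumes the Dennis–Moré condition and that the iterates accumulate at $\bar x$. The first holds, for instance, when $W_k\to W$. Example 4.3 shows that ensuring the second from an arbitrary starting point requires further assumptions or a safeguard on the $\mathcal U$-step.
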